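# Can the Exponent of Critical Batch Size Depend on the Tolerated Overhead?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) define the critical batch size (CBS) as the largest batch size that reaches the optimal loss with 20% extra data, and they find that it grows as a power of the data size $D$. We show that the choice of 20% can determine the exponent.

We work in power-law linear regression with Gaussian features. We allow every optimizer that accesses the data through the averaged squared losses of disjoint mini-batches, with the feature covariance and the prior known. Suppose that the label noise is worst-case among conditionally centered laws with tail at most $t^{-2}$. Writing the optimal excess risk as $D^{-\beta+o(1)}$, we prove that the CBS at overhead $\rho$ is
$$D^{\min\{1,\,(1+\rho)\beta\}+o(1)}.$$
Preconditioned SGD that skips loss spikes attains this law. Under heavier tails, every data-efficient optimizer needs a number of mini-batches at least proportional to the number of parameters it can learn.

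Finally, with Gaussian-mixture features and noise of bounded variance, any continuous nondecreasing function with values in $(0,1)$ is the CBS exponent on a bounded range of overheads. These examples all have the same gradient covariance and asymptotically the same optimal learning curve.

## 1 Introduction

The critical batch size measures how much data parallelism a training run can use before it wastes data. Zhang et al. (2024) make this notion operational. They take the best loss attainable with $D$ tokens and ask for the largest batch size that reaches it with $1.2D$ tokens. For language models they fit a law proportional to $D^{0.47}$, with little dependence on the model size $N$. They regard the 20% overhead as replaceable, and they report exponents $0.48$, $0.47$ and $0.44$ at overheads of 10%, 20% and 50%.

Their theory uses a coarser notion. For averaged SGD on least squares with Gaussian noise, capacity exponent $a$ and source exponent $b>a$, they show that the best *rate* is preserved up to batch size $D^{1-a/\min\{b,2a+1\}}$. A bound that holds up to constants cannot distinguish 20% from 50%. It also leaves open how far a better optimizer could go.

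We address both questions by computing the best risk over all mini-batch optimizers, including its leading constant. The limit we find is statistical. Once examples are averaged, an optimizer cannot discount a noisy example without discounting its whole batch. Larger batches contain rarer outliers, so they carry less information per example. The overhead determines how much of this loss is acceptable.

### 1.1 Main Takeaways

> **Takeaways** (for least squares, with the CBS taken over all mini-batch optimizers):
>
> 1. The tolerated overhead can appear in the exponent of the CBS.
> 2. Heavy-tailed noise creates a CBS that grows as a power of the data size and that no momentum, preconditioner or schedule removes.
> 3. The loss scaling law and the gradient noise scale together do not determine the CBS exponent.

### 1.2 Informal Statements

In both statements the optimizer knows the feature covariance and the prior, and it sees only the averaged loss of each batch.

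**Informal version of Corollary 1.** *Consider Gaussian features, a Gaussian power-law prior, and worst-case conditionally centered noise with tail at most $t^{-p}$. Let $N\ge\log^4D$, and let $k\le N$ be the number of parameters learnable from $D$ examples. For $p=2$, the CBS at overhead $\rho$ is $\min\{D,(D/k)^{1+\rho}\}$, up to a factor $D^{o(1)}$. For $1<p<2$ it is $O(D/k)$, and this order is attained when $\rho$ is a large enough constant.*

**Informal version of Theorems 2 and 3.** *Let $N=\infty$. With Gaussian features and Student noise with six degrees of freedom, the CBS is bounded at 10% overhead and linear in $D$ at 20%. With features drawn from a mixture of Gaussian domains and noise of bounded variance, the exponent can follow any continuous nondecreasing function with values in $(0,1)$ on a bounded range of overheads.*

## 2 Problem Setting

### 2.1 Regression Model and Optimizers

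Let $\mathbf x\sim\mathcal N(0,\mathbf H)$ and $y=\langle\mathbf x,\mathbf w^*\rangle+\xi$, where $\mathbf H$ has eigenvalues $\lambda_i>0$. In the eigenbasis, put $z_i=x_i/\sqrt{\lambda_i}$ and $\theta_i=\sqrt{\lambda_i}\,w_i^*$. We impose the source condition through a Gaussian prior with exponent $b>1$:
$$y=\langle z,\theta\rangle+\xi,\qquad z_i\sim\mathcal N(0,1),\qquad\theta_i\sim\mathcal N(0,i^{-b}).$$
All $z_i$ and $\theta_i$ are independent, and examples are i.i.d. given $\theta$. Since $\mathbf H$ is known, its spectrum plays no role. In particular, every capacity exponent is covered.

A model of size $N\in\mathbb N\cup\{\infty\}$ uses the first $N$ features. Its excess risk over the best model of that size is $\sum_{i\le N}(\hat\theta_i-\theta_i)^2$.

With data budget $D$ and batch size $B$, there are $n=\lfloor D/B\rfloor$ disjoint batches. Their losses are
$$L_t(u)=\frac1B\sum_{j\in\text{batch }t}\big(y_j-\langle z_j,u\rangle\big)^2,\qquad u\in\mathbb R^N .$$
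A **mini-batch optimizer** is any randomized measurable map from the functions $L_1,\dots,L_n$ to an estimate $\hat\theta$.

This class contains SGD, Adam and Newton's method, with any schedule, weight averaging or clipping of batch gradients. It allows unlimited reuse of the same batches. It excludes per-example clipping, regrouping examples into new batches, and changing the per-example loss.

### 2.2 Critical Batch Size at a Given Overhead

Let $\mathcal R(N,D,B)$ be the infimum of the expected excess risk over mini-batch optimizers. When the noise ranges over a class, each optimizer is charged its worst case over that class. Put $\mathcal R_{\rm opt}(N,D)=\min_B\mathcal R(N,D,B)$. The minimum is attained at $B=1$, because an optimizer can add losses together.

**Definition 1** (following Zhang et al., 2024). The CBS at overhead $\rho>0$ is
$$B^*_\rho(N,D)=\max\big\{B\le(1+\rho)D:\ \mathcal R(N,(1+\rho)D,B)\le\mathcal R_{\rm opt}(N,D)\big\}.$$

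Their definition is the case $\rho=0.2$. Here the tuning ranges over all mini-batch optimizers.

We express risks through
$$\Phi_N(I)=\sum_{i\le N}\frac1{i^b+I},$$
the Bayes risk when each $\theta_i$ is observed in Gaussian noise of variance $1/I$. We omit $N$ when it is infinite, so that $\Phi(I)\eqsim I^{-\beta}$ with $\beta=1-1/b$. Limits are taken as $D\to\infty$. The symbols $\lesssim$ and $\eqsim$ hide constants independent of $N$, $D$ and $B$.

## 3 Theory on Overhead and Critical Batch Size

### 3.1 The Information in One Mini-batch

Our lower bounds for large batches rest on an exact identity: averaging replaces the separate noise levels of a batch by one shared level.

**Lemma 1.** *Let $\xi=s\zeta$, where $s>0$ and $\zeta\sim\mathcal N(0,1)$ are independent of each other and of $(z,\theta)$. For i.i.d. copies $(s_j,\zeta_j)$, define*
$$\sigma_B^2=\frac{\sum_{j\le B}s_j^2\zeta_j^2}{\sum_{j\le B}\zeta_j^2},\qquad\iota(B)=\mathbb E\,\sigma_B^{-2}.$$
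*Given $\theta$, the loss of a batch of size $B$ has the same law as the loss of $B$ examples with noise vector $\mathcal N(0,\sigma_B^2I_B)$, where $\sigma_B$ is drawn once for the batch. Every estimator computed from the losses of batches of sizes $B_1,\dots,B_n$ satisfies*
$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\Big(i^b+\sum_tB_t\,\iota(B_t)\Big)^{-1}.$$
*In particular, $\mathcal R(N,D,B)\ge\Phi_N(D\,\iota(B))$.*

*Proof.* Stack the features of a batch as the rows of $Z$, and let $\xi,\zeta\in\mathbb R^B$ be its noise vectors. The loss $\|Z(\theta-u)+\xi\|^2/B$ is unchanged if $(Z,\xi)$ is replaced by $(UZ,U\xi)$, where $U$ is an independent Haar orthogonal matrix. The matrix $UZ$ is standard Gaussian and independent of $(U,s,\zeta)$. Moreover,
$$U\xi=\sigma_B\,\zeta',\qquad\zeta'=\|\zeta\|\,\frac{U\xi}{\|\xi\|}.$$
The variable $\sigma_B$ depends only on $s$ and $\zeta/\|\zeta\|$, so it is independent of $\|\zeta\|$. The direction $U\xi/\|\xi\|$ is uniform and independent of $(s,\zeta)$. Hence $\zeta'\sim\mathcal N(0,I_B)$ is independent of $\sigma_B$, which proves the first claim.

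Now reveal the rotated examples, the shared noise level $\sigma_{(t)}$ of each batch, and every coordinate of $\theta$ except $\theta_i$. The posterior variance of $\theta_i$ is $\big(i^b+\sum_t\|Z_{t,i}\|^2/\sigma_{(t)}^2\big)^{-1}$, where $Z_{t,i}$ is the $i$th column of rotated batch $t$. Jensen's inequality gives the bound. ∎

For Gaussian noise, $\iota$ is constant. Indeed, the batch loss is then a sufficient statistic, and batching costs nothing. The results below concern other noise laws, and their proofs are in the appendix.

### 3.2 Scaling Data Size and Model Size under Heavy Tails

For $1<p\le2$, let $\mathcal Q_p$ be the class of conditional noise laws that satisfy
$$\mathbb E[\xi\mid z,\theta]=0,\qquad\mathbb P(|\xi|>t\mid z,\theta)\le t^{-p}\quad\text{for all }t>0.$$
At $p=2$, the squared noise may follow Zipf's law. Define
$$q=2-\frac2p,\qquad k=\min\big\{N,\ D^{q/(b-1+q)}\big\},\qquad B_0=\frac Dk .$$
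Up to logarithms, $k$ is the number of parameters that can be learned. Thus $B_0$ is the number of examples per learned parameter.

**Theorem 1.** *Let the noise range over $\mathcal Q_p$. Uniformly over $N\ge\log^3D$ and $B\le D/\log^2D$,*
$$\mathcal R(N,D,B)=(1+o(1))\,\Phi_N\!\left(\frac D{\log\max\{B,B_0\}}\right)\qquad\text{if }p=2,$$
$$\mathcal R(N,D,B)\eqsim\Phi_N\!\left(\frac D{\max\{B,B_0\}^{1-q}}\right)\qquad\text{if }1<p<2.$$
*The lower bounds hold for all $B\le D$.*

For $B\ge B_0$, the following one-pass method attains the upper bounds. It has parameters $\tau$, $V$ and $K$.

**SGD with skipping.** Start from $u=0$.

1. Take a fresh batch and accept it with probability $\exp(-BL_t(u)/\tau^2)$.
2. At the $l$th acceptance, set $u\leftarrow u-\frac12P_l\nabla L_t(u)$, where $P_l=\operatorname{diag}\big(B/(Vi^b+lB)\big)_{i\le N}$.
3. After $K$ acceptances, return the projection of $u$ onto the ball of radius $\log D$. Return $0$ if the data run out first.

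The acceptance probability is computed from the batch loss, but it factorizes over examples. The examples of an accepted batch are therefore still i.i.d., now with lighter tails.

**Corollary 1.** *Let the noise range over $\mathcal Q_p$, fix $\rho>0$, and let $N\ge\log^4D$.*

1. *If $p=2$, then*
$$B^*_\rho(N,D)=\min\Big\{D,\ \Big(\frac D{\min\{N,D^{1/b}\}}\Big)^{1+\rho}\Big\}\cdot D^{o(1)}.$$
*In particular, $B^*_\rho=D^{\min\{1,(1+\rho)\beta\}+o(1)}$ when $N\ge D^{1/b}$.*
2. *If $1<p<2$, then $B^*_\rho(N,D)\lesssim D/k$. There is a constant $\rho_0(p,b)$ such that $B^*_\rho(N,D)\eqsim D/k$ for every fixed $\rho\ge\rho_0$.*

*Both statements remain true if Definition 1 is restricted to tuned SGD with skipping.*

For example, take $p=2$ and $b=5/3$. Overheads of 10%, 20% and 50% then give exponents $0.44$, $0.48$ and $0.60$. The reason is that $\log B$ acts as the noise variance. Extra data by a factor $1+\rho$ pays for multiplying $\log B$ by $1+\rho$. An analysis up to constants cannot detect this, since all batch sizes up to $D/\log^2D$ have the same rate.

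For $p<2$, an optimizer with constant overhead must use $\Omega(k)$ mini-batches. We prove that this is tight only for $\rho\ge\rho_0$.

> **Takeaway on data size and model size.** Under these tails, the CBS is governed by the number of examples per learned parameter. That number falls as the model grows, until $N$ reaches $D^{q/(b-1+q)}$. Beyond that size it depends on the data size alone.

### 3.3 Fixed Noise Laws with Finite Variance

Dependence on the overhead requires neither infinite variance nor worst-case noise. From now on $N=\infty$, and the noise law is fixed and known.

**Theorem 2.** *Let $\xi$ be independent Student noise with $\nu>4$ degrees of freedom, and put*
$$\rho_\nu=\frac6{(\nu-2)(\nu+3)}.$$
*If $\rho<\rho_\nu$, then $B^*_\rho(D)=O(1)$. If $\rho>\rho_\nu$, then $B^*_\rho(D)=\lfloor(1+\rho)D\rfloor$ for all large $D$.*

The exponent thus jumps from $0$ to $1$. The jump lies between 10% and 20% for $\nu=6$, and between 20% and 50% for $\nu=5$.

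Since $B^*_\rho$ is nondecreasing in $\rho$, any asymptotic exponent must be nondecreasing as well. We next show that there is essentially no other constraint. Fix $\bar\rho>0$ and a nondecreasing function $c:(0,\bar\rho)\to(0,1)$. Keep the prior, and generate each example as follows.

1. Draw a domain $m\ge1$ with probability $\pi_m=1/(m(m+1))$. Let $G_m=\{i:2^{m-1}\le i<2^m\}$.
2. Draw independent $z_i\sim\mathcal N(0,1/\pi_m)$ for $i\in G_m$, and set the other features to zero.
3. Draw $\omega$ uniformly from $(0,\bar\rho)$ and put $h=2^{bm\,c(\omega)}$. Set $s^2=1+\bar\rho h$ with probability $1/h$, and $s^2=1$ otherwise.
4. Put $\xi=s\zeta$, with an independent $\zeta\sim\mathcal N(0,1)$.

This distribution does not depend on $D$, and it still satisfies $\mathbb E zz^\top=I$.

**Theorem 3.** *For this distribution, $\mathcal R_{\rm opt}(D)=(1+o(1))\Phi(D)$. At every continuity point $\rho\in(0,\bar\rho)$ of $c$,*
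$$B^*_\rho(D)=D^{c(\rho)+o(1)}.$$

For every choice of $c$ we have $\mathbb E[\xi\mid z]=0$ and $\mathbb E[\xi^2\mid z]=1+\bar\rho$. All these problems therefore have the same population loss and the same gradient covariance at every parameter value. Their gradient noise scales agree, yet their CBS exponents are arbitrary.

The method that attains Theorem 3 evaluates every batch at the origin. Its bottleneck is the number of averages that can be screened separately. If micro-batches could be screened before accumulation, it would run in one parallel round.

> **Takeaway on the choice of overhead.** In general, an exponent measured at one overhead constrains the exponents at other overheads only through monotonicity.

## 4 Related Work

**Critical batch size.** The closest work is Zhang et al. (2024), whose definition and regression model we adopt. Their result on averaged SGD with Gaussian noise is consistent with ours. Our results limit how far it extends to other noise laws, to other optimizers, and to their operational definition. That definition has since been used in measurements by Aach et al. (2026). McCandlish et al. (2018) predict the CBS from the gradient noise scale, and Merrill et al. (2025) question this proxy empirically.

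Jain et al. (2018) and Ma et al. (2018) derive batch size thresholds for SGD on least squares. More recently, Wang et al. (2026) show that momentum enlarges the range of batch sizes that preserve the data-scaling rate, and Morwani et al. (2026) prove lower bounds for heavy ball and accelerated SGD. These analyses concern particular optimizers and rates of convergence. Ours covers all mini-batch optimizers and, except when $p<2$, resolves the leading constant. We know of no earlier example in which the CBS exponent varies continuously with the overhead.

**Heavy tails and robust estimation.** Without batching, the rate $(k/D)^q$ is familiar from Devroye et al. (2016) for means and from Sun et al. (2020) for regression. The new parts of Theorem 1 are the dependence on $B$ and the constant at $p=2$. Zhang et al. (2020) connect heavy-tailed gradients with clipping in attention models, and Wang (2024) studies clipping of micro-batches.

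Several of our tools are classical. Regression with one shared random noise scale was studied by Zellner (1976), and Breusch et al. (1997) contrast it with independent scales. Lemma 1 shows that batching turns the second model into the first. The number $1+\rho_\nu$ is the known inefficiency of least squares under Student noise (Lange et al., 1989). We also use one-step estimation (Bickel, 1975), exponential residual weights (Holland and Welsch, 1977), and least favorable submodels in the spirit of Chamberlain (1987). Skipping batches around loss spikes is an existing practice (Chowdhery et al., 2022).

## 5 Concluding Remarks

In least squares, the overhead used to define the critical batch size can change its scaling exponent, even when the optimizer is chosen optimally. The cause is information lost by averaging examples with unequal noise.

Our results concern regression with a known covariance and prior. We do not claim that this mechanism drives the measured exponents of language models, which vary little with the overhead in Zhang et al. (2024). The results do show that such stability needs its own explanation, because it does not follow from the spectrum, the source condition and the noise variance.

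## References

- Aach, Wang, Kesselheim, Lintermann (2026). OpenGNS: An open dataset of the gradient noise scale across vision, language, and diffusion models. arXiv:2611.24331.
- Bickel (1975). One-step Huber estimates in the linear model. *JASA*.
- Breusch, Robertson, Welsh (1997). The emperor's new clothes: A critique of the multivariate t regression model. *Statistica Neerlandica*.
- Chamberlain (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*.
- Chowdhery et al. (2022). PaLM: Scaling language modeling with pathways. arXiv:2204.02311.
- Devroye, Lerasle, Lugosi, Oliveira (2016). Sub-Gaussian mean estimators. *Annals of Statistics*.
- Gill, Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*.
- Holland, Welsch (1977). Robust regression using iteratively reweighted least-squares. *Communications in Statistics*.
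- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- Lange, Little, Taylor (1989). Robust statistical modeling using the t distribution. *JASA*.
- Ma, Bassily, Belkin (2018). The power of interpolation. *ICML*.
- McCandlish, Kaplan, Amodei, et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Merrill et al. (2025). Critical batch size revisited. Preprint.
- Morwani, Meterez, Nair, Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Sun, Zhou, Fan (2020). Adaptive Huber regression. *JASA*.
- J.-N. Wang, Huang, Li, Z. Wang, Wu (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.
- L. Wang (2024). Revisit micro-batch clipping. Preprint.
- Zellner (1976). Bayesian and non-Bayesian analysis of the regression model with multivariate Student-t error terms. *JASA*.
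- H. Zhang, Morwani, Vyas, Wu, Zou, Ghai, Foster, Kakade (2024). How does critical batch size scale in pre-training? arXiv:2410.21676.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.

# Appendix

## A Preliminaries

There is a constant $c_b>0$ such that, for all $N$ and all $I,t\ge1$,
$$\Phi_N(I)\eqsim\frac{\min\{N,I^{1/b}\}}I,\qquad t^{-1}\le\frac{\Phi_N(tI)}{\Phi_N(I)}\le t^{-c_b}.\tag{1}$$
Indeed, each term with $i^b\le I$ lies in $[1/(2I),1/I]$. Other terms occur only if $N>I^{1/b}$, and they sum to $O(I^{1/b-1})$. This proves the first claim. The terms with $i^b\le I$ also show that $-I\Phi_N'(I)=\sum_{i\le N}I/(i^b+I)^2$ lies between $c_b\Phi_N(I)$ and $\Phi_N(I)$. Integrating proves the second claim.

For $I=D/B_0^{1-q}=D^qk^{1-q}$ we have $\min\{N,I^{1/b}\}=k$. Hence, for $1<p\le2$,
$$\Phi_N\big(D/B_0^{1-q}\big)\eqsim B_0^{-q}.\tag{2}$$
Note also that $B_0\ge D^{(b-1)/(b-1+q)}$ is at least a fixed power of $D$.

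We use the **van Trees inequality** (see Gill and Levit, 1995) in the following form. Let $\vartheta\sim\mathcal N(0,v)$. Given $\vartheta$, let the observations be independent, with bounded densities that are Lipschitz in $\vartheta$, centered scores, and Fisher informations $J_j(\vartheta)$. Then every estimator of $\vartheta$ has mean squared error at least $\big(v^{-1}+\sum_j\mathbb EJ_j(\vartheta)\big)^{-1}$. We apply it conditionally on side information independent of $\vartheta$, and then use Jensen's inequality.

We also use that $\mathbb E[z_i^2\langle z,\Delta\rangle^2]\le3\|\Delta\|^2$ for standard Gaussian $z$ and fixed $\Delta$.

## B Complete Proofs for Section 3.2

### B.1 Theorem 1: Lower Bound for $B\ge B_0$

Take $\xi=s\zeta$ with $\mathbb P(s>t)=t^{-p}$ for $t\ge1$. This law is in $\mathcal Q_p$, because $\mathbb P(|\xi|>t)\le t^{-p}\,\mathbb E|\zeta|^p\le t^{-p}$. By Lemma 1 and (1), it suffices to bound $\iota(B)$. Write $S=\sum_{j\le B}\xi_j^2$ and $X=\sum_{j\le B}\zeta_j^2$, so that $\sigma_B^{-2}=X/S\le1$.

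**Case $p=2$.** If $\zeta^2\le B$, then $\mathbb E[\min\{\xi^2,B\}\mid\zeta]=\zeta^2\big(1+\log(B/\zeta^2)\big)$. Hence $e_B:=\mathbb E\min\{\xi^2,B\}=\log B+O(1)$.

Fix $\delta\in(0,1)$. The Chernoff bound for the variables $\min\{\xi_j^2/B,1\}$ and Chebyshev's inequality give
$$\mathbb P\big(S\le(1-\delta)Be_B\big)\le e^{-\delta^2e_B/2},\qquad\mathbb P\big(X\ge(1+\delta)B\big)\le\frac2{\delta^2B}.$$
Both probabilities are $o(1/\log B)$. Since $\delta$ is arbitrary, $\iota(B)\le(1+o(1))/\log B$.

**Case $p<2$.** For $t\ge1$ we have $\mathbb P(|\xi|>t)\ge c_0t^{-p}$, where $c_0=\mathbb P(|\zeta|\ge1)$. Thus $\mathbb P(S\le t^2)\le\exp(-c_0Bt^{-p})$, and
$$\mathbb E\min\{1,S^{-2}\}\le\int_0^1e^{-c_0Bv^{p/4}}\,dv\lesssim B^{-4/p}.$$
Since $\sigma_B^{-2}\le(1+X)\min\{1,1/S\}$, Cauchy–Schwarz gives $\iota(B)\lesssim B^{1-2/p}=B^{q-1}$. ∎

### B.2 Theorem 1: Lower Bound for $B<B_0$

Let $I=D/\log B_0$ if $p=2$, and $I=D/B_0^{1-q}$ otherwise. We bound the risk of estimators that see every example. The idea is to hide the unknown part of the signal in the signs of large noise values.

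**A family of noise laws.** Fix $\delta\in(0,1/4)$ and put $a_0=1-2\delta$. Let $A$ satisfy $\mathbb P(A>v)=(a_0/v)^p$ for $v\ge a_0$. Given a parameter $t$, draw a sign $\varepsilon$ with
$$\mathbb E[\varepsilon\mid A]=\delta\operatorname{clip}(tA),$$
where clip is the projection onto $[-1,1]$. The mean $g(t)=\mathbb E[\varepsilon A]$ is odd and continuous. For $t\ne0$,
$$g'(t)=\delta\,v(t),\qquad v(t):=\mathbb E\big[A^2;\ |t|A<1\big].$$
For $0<|t|\le1/2$, direct integration gives $v(t)\ge a_0^2\log(1/t^2)$ if $p=2$, and $v(t)\eqsim|t|^{p-2}$ if $p<2$.

Choose $t_0\le1/2$ so small that $\delta v(t_0)\ge1$ and $\mu_0:=g(t_0)\le\delta$. The inverse $t(\mu)$ of $g$ on $[-\mu_0,\mu_0]$ is then 1-Lipschitz, so $|t(\mu)|\le|\mu|$. If $p<2$, it satisfies $|t(\mu)|\eqsim|\mu|^{1/(p-1)}$.

For $\mu\in\mathbb R$, let $\bar\mu$ be its projection onto $[-\mu_0,\mu_0]$, and draw $(A,\varepsilon)$ with parameter $t(\bar\mu)$. Independently, draw $\upsilon$ with density $\delta^{-1}\cos^2(\pi\upsilon/2\delta)$ on $[-\delta,\delta]$. Put
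$$Y=\mu-\bar\mu+\upsilon,\qquad\xi=\varepsilon A+Y-\mu .$$
Then $\mathbb E\xi=0$ and $|\xi|\le A+2\delta$. For $v\ge1$, it follows that $\mathbb P(|\xi|>v)\le\mathbb P(A>a_0v)=v^{-p}$. So this law is admissible for every $\mu$.

**Its Fisher information.** Let $J(\mu)$ be the information of $(A,\varepsilon,Y)$ about $\mu$. For $|\mu|>\mu_0$, only $Y$ contributes, and $J(\mu)=\pi^2/\delta^2$. For $0<|\mu|<\mu_0$, only the sign contributes, and
$$J(\mu)\le\frac{\delta^2\,v(t(\mu))\,t'(\mu)^2}{1-\delta^2}=\frac1{(1-\delta^2)\,v(t(\mu))}.$$
Thus $J$ is bounded, and almost everywhere
$$J(\mu)\le\frac{1+O(\delta)}{\log(1/\mu^2)}\quad(p=2,\ |\mu|<\mu_0),\qquad J(\mu)\lesssim|\mu|^{\frac{2-p}{p-1}}\quad(p<2).\tag{3}$$

**Reduction to van Trees.** Split the prior as $\theta=\theta^0+\Delta$, with independent centered Gaussian coordinates. Take $\operatorname{Var}\Delta_i=(i^b+\delta I)^{-1}$ for $i\le N$, and $\Delta_i=0$ for $i>N$. Generate the noise of each example from the family above with $\mu=\langle z,\Delta\rangle$.

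By Gaussian regression, $\Delta$ is a function of $\theta$ and of a random vector independent of $\theta$. For each value of that vector, we obtain a member of $\mathcal Q_p$. The worst-case risk is therefore at least the risk in this model.

The labels equal $\langle z,\theta^0\rangle+\varepsilon A+Y$. Reveal $\theta^0$, all coordinates of $\Delta$ except $\Delta_i$, and $(z,A,\varepsilon,Y)$ for every example. The van Trees inequality gives
$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\big(i^b+\delta I+D\,\mathbb E[z_i^2J(\mu)]\big)^{-1}.\tag{4}$$

**Case $p=2$.** By (1) and (2), $\mathbb E\|\Delta\|^2=\Phi_N(\delta I)\lesssim(\log D)/B_0$. Markov's inequality gives
$$\mathbb E\big[z_i^2;\ \mu^2>(\log^3D)/B_0\big]\lesssim\log^{-2}D.$$
Together with (3), this yields $D\,\mathbb E[z_i^2J(\mu)]\le(1+O(\delta)+o(1))I$. Sum (4) over $i\le N$, apply (1), and let $\delta\downarrow0$.

**Case $p<2$.** Now $\mathbb E\|\Delta\|^2\lesssim B_0^{-q}$. By (3), Cauchy–Schwarz and the equivalence of Gaussian moments,
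$$\mathbb E[z_i^2J(\mu)]\lesssim\big(\mathbb E\|\Delta\|^2\big)^{\frac{2-p}{2(p-1)}}\lesssim B_0^{q-1}.$$
Summing (4) gives $\mathcal R\gtrsim\Phi_N(I)$. ∎

### B.3 Theorem 1: Upper Bound

If $B<B_0$, merge batches to a size in $[B_0,2B_0]$. Since $B_0\le D/\log^3D$ for large $D$, we may assume that $B_0\le B\le D/\log^2D$.

Fix $\delta\in(0,1/4)$, and let $K=\lfloor(1-2\delta)n\rfloor$ and $\Lambda=1+\log D$. Take $\tau^2=B\log^3D$ if $p=2$. Take $\tau^p=C_0B$ if $p<2$, where $C_0$ is a large constant. Set
$$V=1+\int_1^\tau2t^{1-p}\,dt,$$
which bounds $\mathbb E[\min\{\xi^2,\tau^2\}\mid z,\theta]$. Then $V=(1+o(1))\log B$ if $p=2$, and $V\eqsim B^{1-q}$ if $p<2$. For large $D$,
$$B(\sqrt V+\Lambda)^2\le\delta\tau^2,\qquad\tau^2\lesssim BV\log^3D.\tag{5}$$
All estimates below are uniform over $\mathcal Q_p$.

**One accepted batch.** Fix $\theta$ and an iterate $u$ such that $\Delta=\theta-u$ has norm at most $\Lambda$. Let $r=\langle z,\Delta\rangle+\xi$ be the residual, and put $\kappa=\mathbb Ee^{-r^2/\tau^2}$. By Minkowski's inequality and (5),
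$$1-\kappa\le\tau^{-2}\,\mathbb E\min\{r^2,\tau^2\}\le\delta/B.$$
A batch is therefore accepted with probability $\kappa^B\ge1-\delta$. Given acceptance, its examples are i.i.d. from the law reweighted by $e^{-r^2/\tau^2}/\kappa$. Write $\tilde{\mathbb E}$ for expectation under that law. We claim that, for every fixed $d\ge2$,
$$\tilde{\mathbb E}[r^2z_i^2]\le\frac{(\sqrt V+\sqrt3\|\Delta\|)^2}\kappa,\qquad\tilde{\mathbb E}|rz_i|^d\le\frac{C_d\tau^d}B,\qquad\big\|\tilde{\mathbb E}[rz]-\Delta\big\|\lesssim\tau^{1-p}.\tag{6}$$

The first bound follows from $r^2e^{-r^2/\tau^2}\le\min\{r^2,\tau^2\}$ and Minkowski's inequality. The second follows from $|r|^de^{-r^2/\tau^2}\le C_d\tau^{d-2}\min\{r^2,\tau^2\}$ and (5).

For the third, let $\chi(t)=\min\{t,t^3/\tau^2\}$, which satisfies $\chi(t+t')\le8\chi(t)+8\chi(t')$. Integrating the tail bound gives $\mathbb E[\chi(|\xi|)\mid z]\lesssim\tau^{1-p}$. Hence $f(z)=\mathbb E[r(1-e^{-r^2/\tau^2})\mid z]$ satisfies
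$$\|f\|_{L^2}\lesssim\tau^{1-p}+\Lambda^3\tau^{-2}\lesssim\tau^{1-p}.$$
We have $\kappa\,\tilde{\mathbb E}[rz]=\Delta-\mathbb E[f(z)z]$, and $\|\mathbb E[f(z)z]\|\le\|f\|_{L^2}$ by Bessel's inequality. Finally, $(1-\kappa)\Lambda\le\Lambda/B\lesssim\tau^{1-p}$. This proves (6).

**The error recursion.** Condition on $\theta$ with $\|\theta\|\le\log D$, and suppose for now that the supply of batches is unlimited. Let $\Delta_l$ be the error after $l$ acceptances. Let $T$ be the first $l$ with $\|\Delta_l\|>\|\theta\|+1$. For $i\le N$, the update reads
$$(Vi^b+lB)\Delta_{l,i}=(Vi^b+(l-1)B)\Delta_{l-1,i}-\sum_j(r_jz_{j,i}-\Delta_{l-1,i}),$$
where $j$ ranges over the $l$th accepted batch. Telescoping gives, for $l\le T$,
$$\Delta_{l,i}=\frac{Vi^b\theta_i-M_{l,i}-E_{l,i}}{Vi^b+lB}.\tag{7}$$
Here $M_l$ is the martingale formed from the terms $r_jz_j-\tilde{\mathbb E}[rz]$ and stopped at $T$. The accumulated bias $E_l$ satisfies $\|E_l\|\lesssim lB\tau^{1-p}$ by (6).

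**The iterates stay bounded.** By (6) and Rosenthal's inequality, each batch increment of $M_{l,i}$ has $L^d$ norm at most $C_d\tau$. Burkholder's inequality then gives $\|M_{l,i}\|_{L^d}\le C_d\tau\sqrt l$. Put $W_l=\sum_{i\le N}M_{l,i}^2/(Vi^b+lB)^2$. Then
$$\|W_l\|_{L^{d/2}}\le C_d\,\frac{\tau^2}{BV}\,\Phi(lB/V)\le C_dD^{-\eta}$$
for some $\eta>0$ independent of $d$. The last step uses (5) and the fact that $B/V$ is at least a fixed power of $D$.

In (7), the $\theta$ term together with the coordinates $i>N$ has norm at most $\|\theta\|$. The bias term has norm $o(1)$. Thus $T\le K$ forces $W_l>1/4$ for some $l\le K$. Taking $d$ large, Markov's inequality and a union bound give $\mathbb P(T\le K)=O(D^{-3})$.

Before $T$, each batch is accepted with conditional probability at least $1-\delta$. By Hoeffding's inequality, the probability that $T>K$ and the $n$ batches run out is at most $e^{-2\delta^2n}=O(D^{-3})$. The norm $\|\theta\|$ has a Gaussian tail, and the output has norm at most $\log D$. Hence these two failures and the event $\|\theta\|>\log D$ contribute $O(D^{-2})$ to the risk. This is negligible, since $\Phi_N(D)\ge1/(1+D)$.

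**The final risk.** Outside these events, the projection cannot increase the error. Given $\theta$, the variable $M_{K,i}$ is centered. By (6), its variance averaged over the prior is at most $(1+o(1))KBV$, because $V\to\infty$. The first two terms of (7) therefore have expected squared norm at most
$$(1+o(1))\sum_{i\le N}\frac{V^2i^b+KBV}{(Vi^b+KB)^2}=(1+o(1))\,\Phi_N(KB/V).$$
It follows that
$$\sqrt{\mathcal R(N,D,B)}\le(1+o(1))\sqrt{\Phi_N(KB/V)}+O(\tau^{1-p}).$$
By (2), $\tau^{2-2p}=(\tau^p)^{-q}$ is $o(\Phi_N(KB/V))$ if $p=2$, and $O(\Phi_N(KB/V))$ if $p<2$. Also, $KB\ge(1-2\delta-o(1))D$. Apply (1), and let $\delta\downarrow0$ when $p=2$. ∎

### B.4 Proof of Corollary 1

Let $D'=(1+\rho)D$, and let $B_0'$ be the value of $B_0$ at budget $D'$. Then $B_0\le B_0'\le(1+\rho)B_0$.

**Case $p=2$.** Put $I=D/\log B_0$, so that $\mathcal R_{\rm opt}(N,D)=(1+o(1))\Phi_N(I)$. Fix $\eta\in(0,\rho)$. For every $B\ge B_0^{1+\rho+\eta}$, Theorem 1 gives
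$$\mathcal R(N,D',B)\ge(1-o(1))\,\Phi_N\Big(\frac{1+\rho}{1+\rho+\eta}\,I\Big).$$
For $B=\lfloor\min\{B_0^{1+\rho-\eta},D/\log^2D\}\rfloor$, which is at least $B_0'$ for large $D$, it gives
$$\mathcal R(N,D',B)\le(1+o(1))\,\Phi_N\Big(\frac{1+\rho}{1+\rho-\eta}\,I\Big).$$
By (1), the first bound eventually exceeds $\mathcal R_{\rm opt}(N,D)$, and the second eventually falls below it. Let $\eta\downarrow0$.

**Case $p<2$.** Put $I=D/B_0^{1-q}$, so that $\mathcal R_{\rm opt}(N,D)\eqsim\Phi_N(I)$. For $B\ge CB_0$,
$$\mathcal R(N,D',B)\gtrsim\Phi_N\big((1+\rho)C^{q-1}I\big).$$
By (1), this exceeds $\mathcal R_{\rm opt}(N,D)$ when $C$ is a large enough constant. For $B=\lceil B_0'\rceil$,
$$\mathcal R(N,D',B)\lesssim\Phi_N\big((1+\rho)^qI\big),$$
with a constant independent of $\rho$. By (1), this is below $\mathcal R_{\rm opt}(N,D)$ once $\rho\ge\rho_0$.

The upper bounds on $\mathcal R_{\rm opt}$ are attained at batch size $\lceil B_0\rceil$, and the other upper bounds were used only at batch sizes $B\ge B_0'$. SGD with skipping attains all of them without merging batches, which proves the last assertion. ∎

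## C Complete Proofs for Section 3.3

### C.1 Proof of Theorem 2

Student noise has variance $\sigma^2=\nu/(\nu-2)$ and score function $\psi(r)=(\nu+1)r/(\nu+r^2)$. Its Fisher information is
$$\mathcal I=\mathbb E\psi(\xi)^2=\mathbb E\psi'(\xi)=\frac{\nu+1}{\nu+3}.$$
Thus $\sigma^2\mathcal I=1+\rho_\nu$.

**Batch size one.** The van Trees inequality gives $\mathcal R_{\rm opt}(D)\ge\Phi(\mathcal ID)$. For the upper bound, split the data into parts of sizes $D_1=\lceil\delta D\rceil$ and $D_2=\lfloor D\rfloor-D_1$. From the first part, form
$$\tilde\theta_i=\frac1{i^b+D_1}\sum_jy_jz_{j,i},\qquad\Delta=\theta-\tilde\theta.$$
The noise has a finite fourth moment, so $\|\Delta_i\|_{L^4}^2\lesssim(i^b+D_1)^{-1}$. Minkowski's inequality gives $\mathbb E\|\Delta\|^4\lesssim\Phi(D_1)^2$. From the second part, form
$$\hat\theta_i=\frac{\mathcal ID_2}{i^b+\mathcal ID_2}\Big(\tilde\theta_i+\frac1{\mathcal ID_2}\sum_j\psi\big(y_j-\langle z_j,\tilde\theta\rangle\big)z_{j,i}\Big).$$
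The loss of a single example determines $(z,y)$ up to a common sign. Since $\psi$ is odd, this estimator is a valid optimizer.

Condition on $(\theta,\tilde\theta)$. The derivatives $\psi'$ and $\psi''$ are bounded. By Gaussian integration by parts, the bracket has mean $\theta_i+O(\|\Delta\|)\Delta_i$. Its variance is at most $(1+O(\|\Delta\|))^2/(\mathcal ID_2)$. The extra bias has expected squared norm $O(\Phi(D_1)^2)=o(\Phi(D))$, so the risk is at most $(1+o(1))\Phi(\mathcal ID_2)$. Letting $\delta\downarrow0$ gives
$$\mathcal R_{\rm opt}(D)=(1+o(1))\,\Phi(\mathcal ID).\tag{8}$$

**Overhead below $\rho_\nu$.** Write $\xi=s\zeta$ with $s^{-2}\sim\chi^2_\nu/\nu$. The law of large numbers gives $\sigma_B^2\to\sigma^2$. Since $\sigma_B^2$ is a convex combination of the $s_j^2$ with weights independent of them, Jensen's inequality gives $\mathbb E\sigma_B^{-4}\le\mathbb Es^{-4}<\infty$. Hence $\iota(B)\to\sigma^{-2}$.

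There are therefore $\eta>0$ and $B_1$ such that $(1+\rho)\iota(B)\le(1-\eta)\mathcal I$ for all $B\ge B_1$. Lemma 1, (1) and (8) give $B^*_\rho(D)<B_1$ for large $D$.

**Overhead above $\rho_\nu$.** The upper bound in (8) also holds for Gaussian noise of variance $\sigma^2$, using $\psi(r)=r/\sigma^2$. Under that noise, the posterior mean from $D'$ examples therefore has risk at most $(1+o(1))\Phi(D'/\sigma^2)$. With $\Sigma=\operatorname{diag}(i^{-b})$, this posterior mean is
$$\Sigma Z^\top(Z\Sigma Z^\top+\sigma^2I)^{-1}y.$$
It is linear in $y$, so it has the same risk under Student noise. It is also invariant under $(Z,y)\mapsto(UZ,Uy)$ for orthogonal $U$, so it is a function of the loss of one batch of size $D'$.

Take $D'=\lfloor(1+\rho)D\rfloor$. Since $(1+\rho)/\sigma^2>\mathcal I$, (1) and (8) show that this single batch suffices. ∎

### C.2 Proof of Theorem 3

Let $F(\alpha)$ be the Lebesgue measure of $\{\omega\in(0,\bar\rho):c(\omega)\le\alpha\}$. We first show that $\mathcal R(D,B)\ge\Phi(D)$ for all $B$. We also show that, for fixed $\alpha,\alpha'\in(0,1)$ and uniformly in $B$,
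$$\mathcal R(D,B)\ge(1-o(1))\,\Phi\Big(\frac D{1+F(\alpha')}\Big)\quad\text{if }\alpha'<\alpha\text{ and }B\ge D^\alpha,\tag{9}$$
$$\mathcal R(D,B)\le(1+o(1))\,\Phi\Big(\frac D{1+F(\alpha')}\Big)\quad\text{if }\alpha'>\alpha\text{ and }B\le D^\alpha.\tag{10}$$

Let $\tilde s=s$ when $c(\omega)\le\alpha'$, and $\tilde s=1$ otherwise. In domain $m$,
$$\mathbb E\tilde s^2=1+F(\alpha'),\qquad\mathbb E\tilde s^4\lesssim2^{bm\alpha'},\qquad\mathbb P(\tilde s\ne s)\le2^{-bm\alpha'}.\tag{11}$$

**Lower bounds.** Reveal the domain of every example, and split each batch loss by domain. For $i\in G_m$, only the parts from domain $m$ carry information about $\theta_i$. Condition on their sizes and apply Lemma 1, where scaling the features by $\pi_m^{-1/2}$ divides the information by $\pi_m$. Jensen's inequality gives
$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\Big(i^b+\frac n{\pi_m}\mathbb E[B'\iota_m(B')]\Big)^{-1},\qquad B'\sim\operatorname{Bin}(B,\pi_m).$$
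Here $\iota_m$ is the function $\iota$ for the noise of domain $m$. Since $s\ge1$, we have $\iota_m\le1$, and so $\mathcal R(D,B)\ge\Phi(D)$.

For (9), consider $i\le D^{1/b}\log D$. Then $2^{bm}\le D^{1+o(1)}$ and $\pi_m\gtrsim\log^{-2}D$. Any size $B'\ge B\pi_m/\log D$ is at least $D^{\alpha-o(1)}$, so $2^{bm\alpha'}/B'\to0$. By (11) and Chebyshev's inequality,
$$\sigma_{B'}^2\ge\frac{\sum_j\tilde s_j^2\zeta_j^2}{\sum_j\zeta_j^2}\ge1+F(\alpha')-o(1)$$
with probability $1-o(1)$, uniformly over these $m$ and $B'$. Smaller sizes contribute at most $B\pi_m/\log D$ to $\mathbb E[B'\iota_m(B')]$.

The information term is therefore at most $(1+o(1))D/(1+F(\alpha'))$. The coordinates $i>D^{1/b}\log D$ account for only $o(\Phi(D))$ of the right side of (9). This proves (9).

**Upper bound.** Let $\tau^2=D^{(\alpha+\alpha')/2}$ and fix $\delta\in(0,1)$. Accept each batch with probability $\exp(-BL_t(0)/\tau^2)$. Let $\bar g$ be the average of $y_jz_j$ over the first $K=\lfloor(1-\delta)n\rfloor$ accepted batches. Put $I=KB/(1+F(\alpha'))$ and $i_0=D^{1/b}/\log D$.

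- For $i>i_0$, estimate $\theta_i$ by $I\bar g_i/(i^b+I)$.
- For $i\le i_0$, estimate $\theta_i$ by the average of $y_jz_{j,i}$ over all batches.

Project the result onto the ball of radius $\log D$. Return $0$ if fewer than $K$ batches are accepted.

Let $\Gamma_m=\|\theta_{G_m}\|^2/\pi_m$ and $\Gamma=\sum_m\Gamma_m\ge\|\theta\|^2$. We have $\mathbb E\Gamma_m\lesssim m^22^{-(b-1)m}$, so $\sqrt\Gamma$ is the norm of a Gaussian vector with finite total variance. The event $\Gamma>\log^2D$ therefore contributes $O(D^{-2})$ to the risk.

Condition on $\theta$ with $\Gamma\le\log^2D$. Then $\mathbb E[y^2\mid m]\lesssim\log^2D$, so a batch is accepted with probability $1-O(B\tau^{-2}\log^2D)=1-o(1)$. Since $n\ge D^{1-\alpha}-1$, running out of batches has exponentially small probability. We may thus analyze $\bar g$ as an average of $KB$ i.i.d. reweighted examples, with expectation $\tilde{\mathbb E}$.

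The function $\varphi(y)=ye^{-y^2/\tau^2}$ satisfies $|\varphi'(y)-1|\le3y^2/\tau^2$. For $i\in G_m$, Gaussian integration by parts gives $\mathbb E[\varphi(y)z_i]=\theta_i\,\mathbb E[\varphi'(y)\mid m]$. Hence
$$\tilde{\mathbb E}[yz_i]=\big(1+O(\tau^{-2}\log^2D)\big)\theta_i.$$
Because $\sum_{i>i_0}\mathbb E\theta_i^2\lesssim\Phi(D)\log^{b-1}D$, this bias has expected squared norm $o(\Phi(D))$ on the coordinates $i>i_0$.

For those coordinates, $2^{bm}\ge D/\log^bD$. By (11),
$$\mathbb E[\min\{\xi^2,\tau^2\}\mid m]\le1+F(\alpha')+\tau^22^{-bm\alpha'}=1+F(\alpha')+o(1).$$
As in (6), it follows that
$$\tilde{\mathbb E}[y^2z_i^2]\le(1+o(1))\big(\sqrt{1+F(\alpha')}+\sqrt{3\Gamma_m}\big)^2.$$
Since $\mathbb E\Gamma_m\to0$ uniformly over these coordinates, they contribute at most $(1+o(1))\Phi(I)$ to the risk. Each coordinate $i\le i_0$ is estimated without bias and with expected variance $O(1/D)$, for a total of $o(\Phi(D))$. Letting $\delta\downarrow0$ proves (10).

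**Conclusion.** Since $c>0$, we have $F(\alpha')\to0$ as $\alpha'\downarrow0$. Combining (10) with $\mathcal R(D,B)\ge\Phi(D)$ gives $\mathcal R_{\rm opt}(D)=(1+o(1))\Phi(D)$.

Let $\rho$ be a continuity point of $c$, and put $D'=(1+\rho)D$.

- If $c(\rho)<\alpha'<\alpha<1$, then $F(\alpha')>\rho$. By (9) and (1), every $B\ge(D')^\alpha$ has $\mathcal R(D',B)>\mathcal R_{\rm opt}(D)$ for large $D$.
- If $0<\alpha<\alpha'<c(\rho)$, then $F(\alpha')<\rho$. By (10) and (1), $B=\lfloor D^\alpha\rfloor$ has $\mathcal R(D',B)<\mathcal R_{\rm opt}(D)$ for large $D$.

Letting $\alpha$ approach $c(\rho)$ from each side gives $B^*_\rho(D)=D^{c(\rho)+o(1)}$. ∎
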